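# Approximating Balls With Threshold Networks: The Optimal Number of Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polytope needs exponentially many facets to approximate a Euclidean ball, but a threshold network with one hidden layer needs few neurons. Cheang and Barron showed that $O(d^2/\varepsilon^2)$ neurons achieve accuracy $\varepsilon$ in dimension $d$. Artstein-Avidan, Friedland and Milman reduced this to $O(d\,\varepsilon^{-2}\log(1/\varepsilon))$ using a *zigzag set*, an unweighted vote among slabs. In this paper, we determine the optimal exponents. For zigzag sets, the best bound that is linear in the dimension is $d\,\varepsilon^{-3/2}$, up to powers of $\log(1/\varepsilon)$: we give a randomized construction and a matching lower bound. With real output weights, the optimal width is $d/\varepsilon$ up to a factor $\log d$. With arbitrary depth, the optimal width of the first layer is $d/\varepsilon$ up to absolute constants, for all $d\ge3$.

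## 1 Introduction

Balls and ellipsoids are among the simplest decision regions that a linear classifier cannot express. They occur as Bayes regions for Gaussian classes, as the components of radial basis classifiers, and as a standard test case for the benefits of depth (Eldan and Shamir, 2016; Safran and Shamir, 2017). A threshold network sees its input only through finitely many half-spaces, so it can only approximate such a region. A basic question is how many neurons this takes.

Intersecting half-spaces is inefficient, since accuracy $\varepsilon$ then requires on the order of $\varepsilon^{-(d-1)/2}$ of them (Dudley, 1974). Cheang and Barron (2000) found that thresholding a linear combination of half-spaces removes the exponential dependence on $d$, and that $O(d^2/\varepsilon^2)$ suffice. Artstein-Avidan et al. (2006) then showed that the points lying in at least half of $O(d\,\varepsilon^{-2}\log(1/\varepsilon))$ random slabs approximate a ball.

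The linear dependence on $d$ cannot be improved. The factor $\varepsilon^{-2}$, however, is the cost of estimating an expectation by independent sampling, and it is not evident that the problem itself imposes it. To our knowledge, the optimal joint dependence on $d$ and $\varepsilon$ has remained open, both for zigzag sets and for general threshold networks.

In this paper, we show that the sampling rate is not optimal. The correct exponent of $1/\varepsilon$ is $3/2$ for zigzag sets in high dimension. For weighted networks it is $1$, up to a factor $\log d$.

### 1.1 Summary of Results

Let $\mathbb B$ denote the closed Euclidean unit ball in $\mathbb R^d$, and let $0<\varepsilon\le1/2$ throughout.

**Definition 1 (Approximate ball).** A set $K\subset\mathbb R^d$ is an *$\varepsilon$-ball* if $\mathbb B\subset K\subset(1+\varepsilon)\mathbb B$.

A *threshold neuron* is a function $x\mapsto\mathbb 1[\langle w,x\rangle>b]$. We consider three ways of combining such neurons, from the most restrictive to the least.

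**Definition 2 (Network sizes).**

1. A *zigzag set* with $n$ slabs is a set $\{x:F(x)\le\theta\}$, where
$$F(x)=\sum_{j=1}^n\mathbb 1\big[|\langle w_j,x\rangle|>b_j\big],\qquad\|w_j\|=1,\quad b_j>0.$$
We let $Z(d,\varepsilon)$ be the least $n$ for which such a set is an $\varepsilon$-ball.
2. We let $N_1(d,\varepsilon)$ be the least $n$ for which a set $\{x:\sum_{j\le n}a_j\mathbb 1[\langle w_j,x\rangle>b_j]\le\theta\}$, with arbitrary real parameters, is an $\varepsilon$-ball.
3. We let $N_\infty(d,\varepsilon)$ be the least $n$ for which the indicator of some $\varepsilon$-ball is a function of $n$ threshold neurons.

Thus $N_1$ is the optimal width with one hidden layer, and $N_\infty$ is the optimal width of the first layer when the later layers are unrestricted. Clearly $N_\infty\le N_1\le2Z$. By a linear change of variables, the same numbers apply to every centered ellipsoid.

**Theorem 3 (Informal).** *The optimal zigzag constant $C_*(\varepsilon)=\sup_dZ(d,\varepsilon)/d$ satisfies*
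$$\frac{\varepsilon^{-3/2}}{\log^{11}(1/\varepsilon)}\lesssim C_*(\varepsilon)\lesssim\varepsilon^{-3/2}\log^2(1/\varepsilon).$$
*Moreover, for all $d\ge3$,*
$$N_\infty(d,\varepsilon)\simeq\frac d\varepsilon\qquad\text{and}\qquad\frac d\varepsilon\lesssim N_1(d,\varepsilon)\lesssim\frac d\varepsilon\,\min\Big\{\log d,\ \frac{\log^2(1/\varepsilon)}{\sqrt\varepsilon}\Big\}.$$

The two lower bounds have different meanings. Order $d/\varepsilon$ hyperplanes suffice to locate every point of $\mathbb B$ to within $\varepsilon$. The bound on $N_\infty$ therefore says that deciding a single question about the norm is as expensive as recovering the whole input. The bound on $C_*$ says that, in high dimension, an unweighted vote needs about $\varepsilon^{-1/2}$ times more hyperplanes than an unrestricted decision rule.

### 1.2 Organization

Sections 1.3 and 1.4 cover earlier work and notation. Section 2 describes the construction, states the results formally, and explains the ideas behind the lower bounds. Section 3 contains the proofs, and Section 4 lists what remains open.

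### 1.3 Related Works

**Approximation of balls.** The closest works are those of Cheang and Barron (2000) and Artstein-Avidan et al. (2006). The logarithm in the latter result can be removed with the uniform deviation bound for VC classes (see Vershynin, 2018, Section 8.3). This gives $Z\lesssim d/\varepsilon^2$, the best previous bound linear in $d$ that we know of. In fixed dimension, discrepancy methods improve the uniform approximation rate of shallow threshold networks to $n^{-1/2-1/(2d)}$ (Ma et al., 2022; Siegel, 2023). That improvement disappears as $d$ grows. An et al. (2017) study polyhedral approximations of balls by ReLU networks.

**Depth separation.** Safran and Shamir (2017), building on Eldan and Shamir (2016), show that one hidden layer with a *linear* output cannot efficiently approximate the indicator of a ball in mean square. Our output is thresholded, so their lower bounds do not apply. Their upper bounds approximate $\|x\|^2$ one coordinate at a time. Our bound $N_1\lesssim d\log d/\varepsilon$ uses this known idea with a geometric grid.

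**Quantization and hyperplane tessellations.** Recovering a vector from threshold measurements has been studied extensively (Goyal et al., 1998; Jacques et al., 2013; Plan and Vershynin, 2014; Dirksen and Mendelson, 2021). There, lower bounds follow by counting cells, because every cell must be small. An $\varepsilon$-ball may contain large cells, so we need a different argument. From this area we borrow random dithering (Gray and Stockham, 1993) and the fact that saturated measurements of a random frame can be discarded (Laska et al., 2011).

### 1.4 Setup and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\simeq$ hide such constants. A constant $C_\varepsilon$ depends only on $\varepsilon$. The variable $\gamma$ is standard normal with density $\varphi$, and is independent of everything else.

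Besides standard concentration inequalities (Vershynin, 2018), we use three facts about $g\sim N(0,\rho^2I)$ with $\rho\le1$.

- *Šidák's inequality* (Šidák, 1967): the probability that $g$ lies in an intersection of centered slabs is at least the product of the individual probabilities.
- *The Poincaré inequality*: $\operatorname{Var}A(g)\le\mathbb E\|\nabla A(g)\|^2$.
- *The covariance identity*: for smooth Lipschitz functions $A,B$ and an independent copy $g'$ of $g$,
$$\operatorname{Cov}(A(g),B(g))=\mathbb E\langle\Gamma_A(g),\nabla B(g)\rangle,\qquad\Gamma_A(x)=\rho^2\int_0^1\mathbb E\,\nabla A\big(\tau x+\sqrt{1-\tau^2}\,g'\big)\,d\tau.\tag{1}$$

## 2 Construction and Main Results

Our zigzag set counts slabs so as to estimate $\|x\|^2$. It is built in three steps.

1. We draw $m$ Gaussian directions and whiten them, so that $\frac1m\sum_j\langle a_j,x\rangle^2=\|x\|^2$ holds exactly. The choice of directions then causes no sampling error.
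2. We truncate each square at a level $T\simeq\log(1/\varepsilon)$. An input aligned with one direction loses about $d/m$ of its squared norm in this way, so we take $m\approx d/\varepsilon$.
3. We measure each truncated square with parallel slabs, placed on a randomly shifted grid of spacing $\Delta$. The rounding errors are independent, and their average is at most about $\Delta\sqrt{d/m}$ for all $x$. Hence we can afford $\Delta=\sqrt\varepsilon$.

The total is about $m/\Delta\approx d\,\varepsilon^{-3/2}$ slabs.

> **Algorithm 1 (Zigzag approximation).**
>
> **Input:** dimension $d$, accuracy $\varepsilon$, and a large absolute constant $C_1$.
>
> 1. Set $\ell=\log(1/\varepsilon)$, $m=\lceil C_1d\ell/\varepsilon\rceil$, $\Delta=\sqrt\varepsilon$ and $k=\lceil C_1\ell/\Delta\rceil$.
> 2. Draw independent $g_1,\dots,g_m\sim N(0,I)$ and $U_1,\dots,U_m\sim\mathrm{Unif}(0,1)$.
> 3. Set $S=\frac1m\sum_jg_jg_j^\top$ and $a_j=S^{-1/2}g_j$.
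> 4. Define $F(x)=\sum_{j=1}^m\sum_{i=0}^{k-1}\mathbb 1\big[\langle a_j,x\rangle^2>\Delta(i+U_j)\big]$.
>
> **Output:** $K=\{x:F(x)\le(1+\varepsilon)m/\Delta\}$.

**Theorem 4 (Upper bound for zigzag sets).** *For every $d\ge1$, the output of Algorithm 1 is a zigzag set with at most $Cd\,\varepsilon^{-3/2}\log^2(1/\varepsilon)$ slabs. With probability at least $1-e^{-d}$,*
$$\|x\|^2-\frac{2\varepsilon}3\le\frac\Delta mF(x)\le\|x\|^2+\frac\varepsilon3\qquad\text{for all }\|x\|\le\tfrac32,\tag{2}$$
*and $K$ is an $\varepsilon$-ball.*

**Remark 5.** Artstein-Avidan et al. (2006) use the threshold $\theta=n/2$. This can be arranged here at the cost of a factor two. Let $\theta_0=\max_{\mathbb B}F$. By (2), we have $\theta_0\le n/2$ and $F\ge\theta_0+d$ outside $(1+\varepsilon)\mathbb B$. Add $n-2\theta_0$ slabs with normals in general position, so thin that no point outside $\mathbb B$ lies in $d$ of them. The points lying in at least half of all slabs then form an $\varepsilon$-ball.

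Our main result is that the exponent $3/2$ cannot be improved.

**Theorem 6 (Lower bound for zigzag sets).** *For every $\varepsilon$ there is $d_0(\varepsilon)$ such that, for all $d\ge d_0(\varepsilon)$,*
$$Z(d,\varepsilon)\ge\frac{c\,d\,\varepsilon^{-3/2}}{\log^{11}(1/\varepsilon)}.$$

**Remark 7.** The same bound holds for any count $F(x)=\sum_j\mathbb 1[\langle w_j,x\rangle>b_j]$ with all $b_j>0$. Indeed, if $\{F\le\theta\}$ is an $\varepsilon$-ball, then so is the zigzag set $\{x:F(x)+F(-x)\le2\theta\}$.

The proof shows that every zigzag set faces the two errors balanced in Algorithm 1. If many slabs have strongly correlated normals, then an input can hide part of its norm in a few very large projections, which the count does not register. If they do not, then we can push a Gaussian input across the nearby slab boundaries, while a compensating inward motion keeps its norm unchanged. This raises the count. With much fewer than $d\,\varepsilon^{-3/2}$ slabs, one of the two inputs is misclassified.

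Weights and additional layers allow smaller networks.

**Proposition 8 (Weights and depth).** *For all $d\ge2$,*
$$N_1(d,\varepsilon)\lesssim\frac{d\log d}\varepsilon,\qquad Z(d,\varepsilon)\lesssim\frac{d^2}\varepsilon,\qquad N_\infty(d,\varepsilon)\lesssim\frac d\varepsilon.$$

The second estimate shows that Theorem 6 needs $d$ to be large in terms of $\varepsilon$. Our last result has no such restriction, and it applies to all weights and depths.

**Theorem 9 (Lower bound for the first layer).** *For all $d\ge3$, we have $N_\infty(d,\varepsilon)\ge c\,d/\varepsilon$.*

The condition $d\ge3$ is necessary, since a regular polygon with $O(\varepsilon^{-1/2})$ sides is an $\varepsilon$-ball in the plane.

## 3 Proofs

We prove the results in the order in which they were stated.

### 3.1 Proof of Theorem 4

The number of slabs is $mk\lesssim d\ell^2\varepsilon^{-3/2}$. Put $T=k\Delta$, and let $A$ be the matrix with rows $g_j$. If $C_1$ is large, then each of the three events below fails with probability at most $e^{-3d}$.

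*Whitening.* The first event is that all singular values of $A$ lie in $[\sqrt m/2,2\sqrt m]$. For $\|x\|\le3/2$, the vector $v=S^{-1/2}x$ then satisfies $\|v\|\le3$ and $\langle a_j,x\rangle=(Av)_j$. By construction, $\frac1m\sum_j\langle a_j,x\rangle^2=\|x\|^2$.

*Truncation.* Let $D(v)=\|(|Av|-\sqrt T/2)_+\|$, where the operations act coordinatewise. For fixed $\|v\|\le3$, this is a $3$-Lipschitz function of $A$, and $\mathbb ED(v)^2\le9me^{-T/72}$. On the first event, $D$ is $2\sqrt m$-Lipschitz in $v$. We apply Gaussian concentration on a $(\sqrt\varepsilon/20)$-net of $3\mathbb B$ of size $e^{Cd\ell}$. This gives a second event on which
$$\sup_{\|v\|\le3}D(v)\le3\sqrt m\,e^{-T/144}+C\sqrt{d\ell}+\frac{\sqrt{\varepsilon m}}{10}\le\frac{\sqrt{\varepsilon m}}2.$$
Set $t_j(x)=\min\{\langle a_j,x\rangle^2,T\}$. Since $(u^2-T)_+\le\frac43(|u|-\sqrt T/2)_+^2$, we obtain
$$\|x\|^2-\frac\varepsilon3\le\frac1m\sum_jt_j(x)\le\|x\|^2\qquad\text{for }\|x\|\le\tfrac32.\tag{3}$$

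*Rounding.* Condition on $A$, and let $n_j(t)=\#\{0\le i<k:t>\Delta(i+U_j)\}$. Then $F(x)=\sum_jn_j(t_j(x))$, and each $n_j$ is nondecreasing. For fixed $t\ge0$, the variable $n_j(t)$ ranges over an interval of length one, and $\Delta\,\mathbb En_j(t)=\min\{t,T\}$. By Hoeffding's inequality, for fixed $t_1,\dots,t_m\ge0$,
$$\mathbb P\Big(\Big|\frac1m\sum_j\big(\Delta n_j(t_j)-\min\{t_j,T\}\big)\Big|>\frac\varepsilon6\Big)\le2e^{-m\varepsilon/18}\le2e^{-C_1d\ell/18}.$$

Round each $t_j(x)$ down to a multiple $\underline t_j(x)$ of $\varepsilon/6$. The rounded vector is determined by the position of $x$ relative to at most $12mT/\varepsilon$ hyperplanes. It therefore takes at most $(CmT/(\varepsilon d))^d\le e^{Cd(\ell+\log C_1)}$ values. Take a union bound over the vectors $(\underline t_j)_j$ and $(\underline t_j+\varepsilon/6)_j$. By monotonicity, this gives a third event on which
$$\Big|\frac\Delta mF(x)-\frac1m\sum_jt_j(x)\Big|\le\frac\varepsilon3\qquad\text{for all }x.$$

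Together with (3), this proves (2). Hence $\frac\Delta mF\le1+\varepsilon/3$ on $\mathbb B$, and $\frac\Delta mF\ge1+4\varepsilon/3$ on the sphere of radius $1+\varepsilon$. Since $F$ is nondecreasing along rays from the origin, $K$ is an $\varepsilon$-ball. ∎

### 3.2 Proof of Theorem 6

A zigzag $\varepsilon$-ball has $n\ge d$ slabs, since otherwise it contains a line. We may therefore assume that $\varepsilon$ is smaller than a suitable absolute constant. We also assume throughout that $d$ is large in terms of $\varepsilon$. Set $L=10\sqrt{\log(1/\varepsilon)}$, and suppose for a contradiction that there is a zigzag $\varepsilon$-ball with
$$\kappa:=n\varepsilon^{3/2}/d\le L^{-22}.$$
After rescaling, its count $F$ and its threshold $\theta\in[0,n)$ satisfy
$$F(x)\le\theta\ \text{ if }\|x\|\le(1+\varepsilon)\sqrt d,\qquad F(x)>\theta\ \text{ if }\|x\|>(1+3\varepsilon)\sqrt d.\tag{4}$$
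Define
$$p_j(r)=\mathbb P(r|\gamma|>b_j),\qquad\sigma_j=2b_j\varphi(b_j)\le1,\qquad J=\{j:b_j\le L\},$$
$$s=\sum_{j\in J}\sigma_j\le n,\qquad\bar F=\sum_{j\in J}p_j(1).$$
The derivative of $p_j$ with respect to $\log r$ is $2(b_j/r)\varphi(b_j/r)$. Consequently,
$$\frac{dp_j}{d\log r}\simeq\sigma_j\quad\text{if }j\in J,\ |\log r|\le L^{-2},\qquad\qquad p_j(r)\le\varepsilon^{25}\quad\text{if }j\notin J,\ r\le\sqrt2.\tag{5}$$
Thus $s$ measures how strongly the expected count responds to a dilation.

Our first lemma gives the two inequalities against which we test all input distributions. Its use of Šidák's inequality follows Gluskin (1989).

**Lemma 10.** *We have $s\gtrsim\varepsilon^6n$, and so $\varepsilon^8n\le\varepsilon s$. Moreover, for every random vector $Y$:*

*(i) if $\mathbb P(\|Y\|>(1+\varepsilon)\sqrt d)\le\varepsilon^8$, then $\mathbb EF(Y)\le\bar F+C\varepsilon s$;*

*(ii) if $\mathbb P(\|Y\|\le(1+3\varepsilon)\sqrt d)\le\varepsilon^8$, then $\mathbb EF(Y)\ge\bar F-C\varepsilon s$.*

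*Proof.* Let $g\sim N(0,I)$, and let $P(g)$ be the intersection of the slabs containing $g$. Every $y\in P(g)$ has $F(y)\le F(g)$. By (4), with probability at least $1/2$ we have $P(g)\subset\frac32\sqrt d\,\mathbb B$. This ball has measure at most $e^{-cd}$ under $N(0,4I)$. On that event, Šidák's inequality gives
$$\sum_{j=1}^n\mathbb 1[|\langle w_j,g\rangle|\le b_j]\,\log\frac1{\mathbb P(2|\gamma|\le b_j)}\ge cd.$$
The $j$th summand has expectation at most $Cb_j\log(e/b_j)$ if $b_j\le1$, and at most $Ce^{-b_j^2/8}$ otherwise. Both bounds are at most $C\sigma_j^{1/4}$. Hence $\sum_j\sigma_j^{1/4}\gtrsim d$, and Hölder's inequality yields $\sum_j\sigma_j\gtrsim d^4/n^3\ge\varepsilon^6n$. The indices outside $J$ contribute at most $L\varepsilon^{50}n$, which proves the first claim.

Apply (4) to $g$ and to $(1+4\varepsilon)g$, and use (5). This gives
$$\bar F-\varepsilon^8n\le\theta\le\sum_{j=1}^np_j(1+4\varepsilon)+\varepsilon^8n\le\bar F+C\varepsilon s.$$
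Finally, (4) implies $\mathbb EF(Y)\le\theta+\varepsilon^8n$ in case (i), and $\mathbb EF(Y)\ge\theta-\varepsilon^8n$ in case (ii). ∎

Next we show that half of $s$ is spread evenly over the directions of $\mathbb R^d$. The minimax reweighting is familiar from robust statistics (Steinhardt et al., 2018).

**Lemma 11.** *There are an absolute constant $C_0$ and weights $q_j\in[0,1]$, $j\in J$, such that*
$$\sum_jq_j\sigma_j\ge\frac s2\qquad\text{and}\qquad\sum_jq_j\sigma_jw_jw_j^\top\preceq C_0\frac sd\,I.$$

*Proof.* Suppose that no such weights exist. By the minimax theorem, there is a matrix $Q\succeq0$ of trace one such that $\sum_jq_j\sigma_jw_j^\top Qw_j>C_0s/d$ for all $q\in[0,1]^J$ with $\sum_jq_j\sigma_j\ge s/2$. Let $J'=\{j\in J:w_j^\top Qw_j>C_0/d\}$. Then $\sum_{j\in J'}\sigma_j>s/2$, since otherwise the indicator of $J\setminus J'$ would violate this property.

Let $z$ have independent coordinates $\pm\sqrt{\lambda_i(Q)}$ in an eigenbasis of $Q$, so that $\|z\|=1$. Put $Y=g+\sqrt{\varepsilon d}\,z$ with an independent $g\sim N(0,I)$. Since $\|Y\|^2/d$ concentrates at $1+\varepsilon$, Lemma 10(i) applies to $Y$.

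For $t\ge0$,
$$\frac d{dt}\mathbb P(|\gamma+t|>b_j)=2\varphi(b_j)e^{-t^2/2}\sinh(b_jt)\ge\sigma_jte^{-t^2/2}.$$
Thus a shift by $\pm t$ raises the probability by at least $\sigma_j(1-e^{-t^2/2})$. For $j\in J'$, the Paley–Zygmund inequality gives $\varepsilon d\langle w_j,z\rangle^2\ge C_0\varepsilon/2$ with probability at least $1/12$. Therefore
$$\mathbb EF(Y)\ge\bar F+\frac s{24}\big(1-e^{-C_0\varepsilon/4}\big).$$
This contradicts Lemma 10(i) if $C_0$ is large and $\varepsilon\le1/C_0$. ∎

The following lemma limits how much of $s$ can come from strongly correlated normals.

**Lemma 12.** *Let $0<\eta<1$, and let $d$ be large in terms of $\varepsilon$ and $\eta$. If finitely many $z_i\in\mathbb B$ and $\alpha_i\in[0,1]$ satisfy $\Sigma:=\sum_i\alpha_iz_iz_i^\top\preceq I/2$, then*
$$\sum_{j\in J}\sigma_j\sum_i\alpha_i\langle z_i,w_j\rangle^2\,\mathbb 1\big[|\langle z_i,w_j\rangle|>\eta\big]\lesssim L^2\varepsilon s.$$

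*Proof.* Write $c_{ij}=\langle z_i,w_j\rangle$ and $\delta=\varepsilon^8$. For $a>0$, let
$$\mu_j=\sum_i\alpha_ic_{ij}^2\mathbb 1[a\delta<|c_{ij}|\le a/\delta],\qquad\nu_j=\sum_i\alpha_ic_{ij}^2\mathbb 1[|c_{ij}|>a/\delta].$$
The values $a=\eta\delta^{2k-1}$, $1\le k\le\lceil1/\delta\rceil$, give disjoint windows $(a\delta,a/\delta]$. Since $\sum_i\alpha_ic_{ij}^2\le1/2$, one of these values has $\sum_{j\le n}\mu_j\le\delta n$. Fix it. As $a/\delta\le\eta$, it suffices to bound $\sum_{j\in J}\sigma_j\nu_j$.

Let the $\xi_i$ be independent, equal to $\pm1/a$ with probability $\alpha_ia^2/2$ each, and zero otherwise. Put $X=\sum_i\xi_iz_i+g'$ with an independent $g'\sim N(0,I-\Sigma)$. Then $X$ has covariance $I$, and
$$\operatorname{Var}\|X\|^2\le2d+\sum_i\mathbb E\xi_i^4\,\|z_i\|^4\le2d+d/a^2.$$
Hence Lemma 10(ii) applies to $Y=(1+4\varepsilon)X$.

The Gaussian part of $\langle w_j,X\rangle$ has variance at least $1/2$. After integrating it out, $\mathbb P(|\langle w_j,Y\rangle|>b_j)$ becomes the expectation of a function of $\sum_i\xi_ic_{ij}$ whose first three derivatives are bounded by $C$. We treat the terms of this sum in three groups.

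- The terms with $|c_{ij}|>a/\delta$ all vanish, except with probability at most $\delta^2\nu_j$.
- Replacing the terms in the window by Gaussians of the same variance costs at most $C\mu_j$, by Taylor's theorem.
- The same replacement for the terms with $|c_{ij}|\le a\delta$ costs at most $C\sum\alpha_i|c_{ij}|^3/a\le C\delta$, by Lindeberg's argument.

It follows that
$$\mathbb P(|\langle w_j,Y\rangle|>b_j)\le p_j\big((1+4\varepsilon)\sqrt{1-\nu_j}\big)+C(\delta+\mu_j).$$
We have $\sqrt{1-\nu_j}\le e^{-\nu_j/(2L^2)}$. Summing over $j$ and using (5), we find
$$\mathbb EF(Y)\le\bar F+C\varepsilon s-cL^{-2}\sum_{j\in J}\sigma_j\nu_j.$$
Lemma 10(ii) now gives the claim. ∎

We can now select the slabs across which the input will be pushed. Write $G_{ij}=\langle w_i,w_j\rangle$. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $\sum_{j\in J}w_jw_j^\top$ with eigenvalues at most $L^5n/d$. Its kernel has dimension at most $d/L^5$.

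**Lemma 13.** *There are $\beta\in[\varepsilon^7,L]$ and $\mathcal I\subset J$ with $\sum_{i\in\mathcal I}q_i\sigma_i\ge s/L^2$, such that every $i\in\mathcal I$ satisfies*
$$\beta\le b_i<2\beta,\qquad\|w_i-\Pi w_i\|\le\frac1{2L^2},\qquad\sum_{j\in J}\sigma_j|G_{ij}|^3\le L^3\frac{\varepsilon s}d.$$

*Proof.* Give each $i\in J$ the mass $q_i\sigma_i$, so that the total mass is at least $s/2$. The indices with $b_i<\varepsilon^7$ have mass at most $\varepsilon^7n\lesssim\varepsilon s$.

By Lemma 11, $\sum_iq_i\sigma_i\|w_i-\Pi w_i\|^2\le C_0s/L^5$. So the indices violating the second condition have mass $O(s/L)$.

Apply Lemma 12 with $z_i=w_i$, $\alpha_i=q_i\sigma_id/(2C_0s)$ and $\eta=\varepsilon$. For the pairs with $|G_{ij}|\le\varepsilon$, use $|G_{ij}|^3\le\varepsilon G_{ij}^2$ and Lemma 11. Together these give
$$\sum_{i,j\in J}q_i\sigma_i\sigma_j|G_{ij}|^3\lesssim L^2\varepsilon s^2/d.$$
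So the indices violating the third condition also have mass $O(s/L)$.

Mass at least $s/4$ remains. It is divided among at most $L^2/4$ dyadic ranges of $b_i$, and we take the heaviest. ∎

**The displacement.** Set $h=\beta\sqrt\varepsilon$, and from now on let $g\sim N(0,(1-h^2)I)$. For $j\in J$, define
$$u_j=\langle w_j,g\rangle,\qquad f_j(u)=\mathbb P(|u+h\gamma|>b_j),\qquad\psi_j(u)=f_j'(u)-\sigma_ju.$$
Since $u_j+h\gamma$ is standard normal, $\mathbb Ef_j(u_j)=p_j(1)$ and $\mathbb Ef_j''(u_j)=\sigma_j$. The function $\psi_j$ is odd. By Gaussian integration by parts,
$$\mathbb E\psi_j(u_j)=0,\qquad\mathbb E\psi_j'(u_j)=0,\qquad\mathbb E[g\,\psi_j(u_j)]=0.\tag{6}$$
Subtracting $\sigma_ju$ plays the role of the Onsager correction in approximate message passing (Bayati and Montanari, 2011).

The derivative $f_j'$ is the difference of two Gaussian densities of variance $h^2$, centered at $b_j$ and $-b_j$. Put $r=r_{ij}=(1-h^2)G_{ij}$. The formula for the bivariate normal density gives
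$$\mathbb E[f_i'(u_i)f_j'(u_j)]=\frac2{\pi\sqrt{1-r^2}}\exp\Big(-\frac{b_i^2+b_j^2}{2(1-r^2)}\Big)\sinh y=\sigma_i\sigma_j\,r\,H_{ij},$$
where
$$y=\frac{rb_ib_j}{1-r^2},\qquad H_{ij}=(1-r^2)^{-3/2}\exp\Big(-\frac{r^2(b_i^2+b_j^2)}{2(1-r^2)}\Big)\frac{\sinh y}y>0.$$
By (6),
$$\mathbb E[\psi_i(u_i)\psi_j(u_j)]=\mathbb E[\psi_i(u_i)f_j'(u_j)]=\sigma_i\sigma_j\,r_{ij}(H_{ij}-1).\tag{7}$$

Write $i\sim j$ if $|G_{ij}|>L^{-2}$. If $i\not\sim j$, then $|H_{ij}-1|\lesssim L^4r_{ij}^2$, because $b_i,b_j\le L$. If $i\sim j$, then $|r_{ij}|\le L^4|G_{ij}|^3$. In both cases,
$$r_{ij}(H_{ij}-1)=r_{ij}H_{ij}\mathbb 1[i\sim j]+E_{ij},\qquad|E_{ij}|\lesssim L^4|G_{ij}|^3.\tag{8}$$

For $i\in\mathcal I$, let $M_i=\sum_{j\in J,\,j\sim i}\sigma_jH_{ij}$. The diagonal term has $r=1-h^2$. Since $h\le b_i$ and $hb_i\le1$,
$$\sigma_i^2rH_{ii}=\frac{e^{-b_i^2/(1+r)}}{\pi\sqrt{1-r^2}}\Big(1-e^{-2rb_i^2/(1-r^2)}\Big)\gtrsim\frac{\varphi(b_i)}h.$$
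Therefore $M_i\gtrsim1/(h\beta)\ge L^{-2}\varepsilon^{-1/2}$. On the other hand, Lemma 13 gives $\sum_j\sigma_j|E_{ij}|\lesssim L^7\varepsilon s/d\le L^7\kappa\varepsilon^{-1/2}$. Hence, for all $i\in\mathcal I$,
$$M_i\gtrsim\frac{\sqrt\varepsilon}{h^2}\qquad\text{and}\qquad\sum_{j\in J}\sigma_j|E_{ij}|\le\frac{M_i}{8L^4}.\tag{9}$$

Set $t=L^7\varepsilon$, $\omega_i=tq_i/M_i$ and $\tilde G_{ij}=\langle\Pi w_i,w_j\rangle$. We define the displacement and its projections by
$$v=\sum_{i\in\mathcal I}\omega_i\psi_i(u_i)\,\Pi w_i,\qquad W_j=\langle w_j,v\rangle=\sum_{i\in\mathcal I}\omega_i\tilde G_{ij}\psi_i(u_i).$$

**Lemma 14.** *The displacement satisfies*
$$\sum_{j\in J}\mathbb E[f_j'(u_j)W_j]\ge\frac{L\varepsilon s}8\qquad\text{and}\qquad\operatorname{Cov}(v)\preceq\frac{h^2}2I.$$
*Moreover, for all real numbers $c_i$,*
$$\mathbb E\Big(\sum_{i\in\mathcal I}c_i\omega_i\psi_i(u_i)\Big)^2\lesssim L^{14}\varepsilon^{3/2}h^2\sum_{i\in\mathcal I}q_i\sigma_ic_i^2.\tag{10}$$

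*Proof.* If $i\in\mathcal I$ and $i\sim j$, then $|\tilde G_{ij}-G_{ij}|\le|G_{ij}|/2$ by Lemma 13. Hence $\tilde G_{ij}r_{ij}\ge1/(4L^4)$. By (7), (8) and (9),
$$\sum_{j\in J}\mathbb E[f_j'(u_j)W_j]\ge\sum_{i\in\mathcal I}\omega_i\sigma_i\Big(\frac{M_i}{4L^4}-\frac{M_i}{8L^4}\Big)\ge\frac{ts}{8L^6}=\frac{L\varepsilon s}8.$$

The same equations give $\sum_{j\in J}|\mathbb E[\psi_i(u_i)\psi_j(u_j)]|\le2\sigma_iM_i$. Expand the square in (10) and use $2|xy|\le x^2+y^2$. The left side is then at most
$$2\sum_ic_i^2\omega_i^2\sigma_iM_i\le2t^2\sum_i\frac{q_i\sigma_ic_i^2}{M_i},$$
and (9) yields (10).

Finally, take $c_i=\langle w_i,\Pi x\rangle$ for a unit vector $x$. By (10) and Lemma 11, $\operatorname{Var}\langle x,v\rangle\lesssim L^{14}\kappa h^2$. This gives the covariance bound. ∎

Our last test input is
$$Y=g+v+\zeta,\qquad\zeta\sim N\big(0,\,h^2I-\operatorname{Cov}(v)\big)\ \text{ independent of }g.$$
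By (6), $\mathbb E\|Y\|^2=d$. For $i\in\mathcal I$, the numbers $1/\sigma_i$, $\|\psi_i'\|_\infty$ and $\|\psi_i''\|_\infty$ are at most $C_\varepsilon$, and so is $1/h$. Lemma 11 therefore gives
$$\sum_{i\in\mathcal I}\omega_iw_iw_i^\top\preceq C_\varepsilon I.\tag{11}$$
Thus $v$ is a $C_\varepsilon$-Lipschitz function of $g$, and $\operatorname{Var}\|Y\|\le C_\varepsilon$. It follows that Lemma 10(i) applies to $Y$.

It remains to show that the first-order gain in Lemma 14 is not lost in higher-order terms. For $\eta>0$, split $W_j=V_j+R_j$, where $V_j$ collects the terms with $|\tilde G_{ij}|>\eta$. The next lemma says that the remainder $R_j$ acts like independent Gaussian noise. Its proof adapts the second-order Poincaré argument of Chatterjee (2009).

**Lemma 15.** *There are $\eta_0>0$, depending only on $\varepsilon$, and $\eta\ge\eta_0$ such that*
$$\mathbb EF(Y)\ge\bar F+\sum_{j\in J}\mathbb E[f_j'(u_j)W_j]-\frac C{h^2}\sum_{j\in J}\mathbb EV_j^2-\varepsilon^8n.$$

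*Proof.* Fix $j\in J$ and $\eta>0$, and put
$$e_j(\eta)=\eta+\eta\sum_{i\in\mathcal I}\omega_i|\tilde G_{ij}|\,\mathbb 1[|\tilde G_{ij}|>\eta].$$
We regard $V_j$ and $R_j$ as functions of $g$. Since $\tilde G_{ij}=\langle w_i,\Pi w_j\rangle$, the bound (11) and the Cauchy–Schwarz inequality give $\|\nabla R_j\|\le C_\varepsilon$ and $\|\nabla^2R_j\|\le C_\varepsilon\eta$ everywhere.

Let $\Gamma=\Gamma_{R_j}$ be the field in (1). It is bounded by $C_\varepsilon$ and is $C_\varepsilon\eta$-Lipschitz. By (6), it has mean zero. The Poincaré inequality gives $\mathbb E|\langle\Gamma,w\rangle|\le C_\varepsilon\eta$ for every fixed unit vector $w$. Applying this to $w_j$ and to each $w_i$ occurring in $\nabla V_j$, we obtain
$$\mathbb E|\langle\Gamma,w_j\rangle|+\mathbb E|\langle\Gamma,\nabla V_j\rangle|\le C_\varepsilon e_j(\eta).\tag{12}$$
The function $\langle\Gamma,\nabla R_j\rangle$ is $C_\varepsilon\eta$-Lipschitz, and by (1) its mean is $\mathbb ER_j^2$. Hence
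$$\mathbb E\big|\langle\Gamma,\nabla R_j\rangle-\mathbb ER_j^2\big|\le C_\varepsilon\eta.\tag{13}$$

Let $f(u,a)=\mathbb P(|u+\sqrt a\,\gamma|>b_j)$. Then $\partial_af=\frac12\partial_u^2f$ and $|\partial_u^2f|\le C/a$. For $\tau\in[0,1]$, set
$$\Psi(\tau)=\mathbb Ef\big(u_j+V_j+\tau R_j,\ a_\tau\big),\qquad a_\tau=h^2-\mathbb EW_j^2+(1-\tau^2)\mathbb ER_j^2\ge\frac{h^2}2.$$
Note that $\Psi(1)=\mathbb P(|\langle w_j,Y\rangle|>b_j)$. Differentiating and using (1),
$$\Psi'(\tau)=\mathbb E\Big[\partial_u^2f\cdot\Big(\langle\Gamma,w_j+\nabla V_j\rangle+\tau\big(\langle\Gamma,\nabla R_j\rangle-\mathbb ER_j^2\big)\Big)\Big].$$
By (12) and (13), $|\Psi(1)-\Psi(0)|\le C_\varepsilon e_j(\eta)$.

Equations (1) and (12) also bound $|\mathbb E[V_jR_j]|$ and $|\mathbb E[f_j'(u_j)R_j]|$ by $C_\varepsilon e_j(\eta)$. In particular, $|a_0-h^2|\le\mathbb EV_j^2+C_\varepsilon e_j(\eta)$. In $\Psi(0)$, replace $a_0$ by $h^2$ and then expand to second order in $V_j$. This gives
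$$\mathbb P(|\langle w_j,Y\rangle|>b_j)\ge p_j(1)+\mathbb E[f_j'(u_j)W_j]-\frac C{h^2}\mathbb EV_j^2-C_\varepsilon e_j(\eta).\tag{14}$$

Finally, (11) implies
$$\sum_{k\ge1}e_j(2^{-k})\le1+2\sum_i\omega_i\tilde G_{ij}^2\le C_\varepsilon.$$
For any $k_0$, some $k\le k_0$ therefore has $\sum_{j\in J}e_j(2^{-k})\le C_\varepsilon n/k_0$. Choose $k_0$ large in terms of $\varepsilon$, and put $\eta=2^{-k}$ and $\eta_0=2^{-k_0}$. Summing (14) over $J$ proves the lemma, since the slabs outside $J$ contribute nonnegatively to $F$. ∎

*Proof of Theorem 6.* Apply Lemma 12 at level $\eta_0$ to the vectors $\Pi w_j$, $j\in J$, with the common weight $d/(2L^5n)$. Its hypothesis holds by the definition of $\Pi$. Together with (10), it gives
$$\frac1{h^2}\sum_{j\in J}\mathbb EV_j^2\lesssim L^{14}\varepsilon^{3/2}\sum_{i,j\in J}\sigma_i\tilde G_{ij}^2\,\mathbb 1[|\tilde G_{ij}|>\eta_0]\lesssim L^{14}\varepsilon^{3/2}\cdot\frac{L^5n}d\cdot L^2\varepsilon s=L^{21}\kappa\,\varepsilon s.$$
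Since $\kappa\le L^{-22}$, Lemmas 14 and 15 yield
$$\mathbb EF(Y)\ge\bar F+(L/8-C)\,\varepsilon s.$$
For small $\varepsilon$, this contradicts Lemma 10(i). Hence $n>d\,\varepsilon^{-3/2}L^{-22}$, as claimed. ∎

### 3.3 Proof of Proposition 8

For the first two bounds, take an increasing sequence $0=t_0<t_1<\cdots$, and let $k$ be the first index with $t_k>d$. Define
$$\phi(t)=\sum_{i=1}^k(t_i-t_{i-1})\mathbb 1[t>t_i],\qquad K=\Big\{x:\sum_{j=1}^d\phi(dx_j^2)\le d\Big\}.$$
This uses $2dk$ threshold neurons. Since $\phi(t)\le t$, we have $\mathbb B\subset K$. If $x\in K$, then $dx_j^2\le t_k$ for every $j$.

For the bound on $N_1$, take $t_i=(1+\varepsilon)^i-1$, so that $k\lesssim\varepsilon^{-1}\log d$. For $t\le t_k$ we have $1+t\le(1+\varepsilon)(1+\phi(t))$. Summing over the coordinates of $x\in K$ gives $1+\|x\|^2\le2(1+\varepsilon)$, so $\|x\|\le1+\varepsilon$.

For the bound on $Z$, take $t_i=i\varepsilon$. All weights are then equal, so $K$ is a zigzag set with $dk\lesssim d^2/\varepsilon$ slabs. For $t\le t_k$ we have $t\le\phi(t)+\varepsilon$, so $\|x\|^2\le1+\varepsilon$ on $K$.

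For the bound on $N_\infty$, consider the sets $\{g:\frac15\le|\langle g,v\rangle|\le2\}$, indexed by unit vectors $v$. They have standard Gaussian measure above $3/4$, and they form a class of VC dimension $O(d)$. By the uniform deviation bound for VC classes, there are vectors $g_1,\dots,g_m$ with $m\lesssim d$ such that each of these sets contains more than half of them.

Use the neurons $\mathbb 1[\langle g_j,x\rangle>i\varepsilon/5]$ for $j\le m$ and integers $|i|\le15/\varepsilon$. Suppose that $x\in\mathbb B$ and $y\in\mathbb R^d$ produce the same outputs. Two majorities intersect, so some $j$ satisfies both $|\langle g_j,x\rangle|\le2$ and $|\langle g_j,x-y\rangle|\ge\|x-y\|/5$. For this $j$, equality of the outputs forces $|\langle g_j,x-y\rangle|\le\varepsilon/5$. Hence $\|x-y\|\le\varepsilon$. The points whose outputs agree with those of some point of $\mathbb B$ therefore form an $\varepsilon$-ball. ∎

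### 3.4 Proof of Theorem 9

Suppose that the indicator of an $\varepsilon$-ball $K$ is a function of $n\le c_0d/\varepsilon$ neurons, all with nonzero weight vectors. Call a set $\mathcal I$ of neurons *independent* if their weight vectors are linearly independent. For such a set, let $\Pi_{\mathcal I}$ be the orthogonal projection onto the span of these vectors. All points common to the hyperplanes of $\mathcal I$ have the same projection, which we denote by $y_{\mathcal I}$. Put $k_0=\lfloor d/2\rfloor$, so that $d/3\le k_0\le d-2$.

We claim that every unit vector $x$ lying on none of the hyperplanes admits an independent set $\mathcal I$ such that $\|\Pi_{\mathcal I}x-y_{\mathcal I}\|\le4\varepsilon$ and either

(a) $|\mathcal I|=k_0$, or

(b) $1\le|\mathcal I|<k_0$ and $\|\Pi_{\mathcal I}x\|\ge3/4$.

The open cell of $x$ lies in $K$, so its closure is a polytope $P\subset(1+\varepsilon)\mathbb B$. Let $y$ be the point of $P$ nearest to $(1+4\varepsilon)x$, and put $v=(1+4\varepsilon)x-y$. Since $x\in P$ and projection onto $P$ is $1$-Lipschitz, we have $\|v\|\le4\varepsilon$ and $\|y-x\|\le4\varepsilon$. Since $\|y\|\le1+\varepsilon$, we also have $\langle v,x\rangle\ge3\varepsilon$.

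Let $\mathcal I$ be a maximal independent set of neurons whose hyperplanes contain $y$. The optimality conditions for $y$ place $v$ in the span of their weight vectors. Hence $\mathcal I$ is nonempty, and
$$\|\Pi_{\mathcal I}x\|\ge\frac{\langle v,x\rangle}{\|v\|}\ge\frac34,\qquad\|\Pi_{\mathcal I}x-y_{\mathcal I}\|\le\|x-y\|\le4\varepsilon.$$
If $|\mathcal I|<k_0$, this is case (b). Otherwise any subset of size $k_0$ gives case (a). This proves the claim.

Now let $x$ be uniform on the unit sphere. If $|\mathcal I|=k\le d-2$, then $\Pi_{\mathcal I}x$ has the density
$$\frac{\Gamma(d/2)}{\pi^{k/2}\,\Gamma((d-k)/2)}(1-\|z\|^2)^{(d-k-2)/2}\le\Big(\frac d{2\pi}\Big)^{k/2}(1-\|z\|^2)^{(d-k-2)/2}$$
on the unit ball of its range, where $\Gamma$ is the gamma function. A $k$-dimensional ball of radius $4\varepsilon$ has volume at most $(2\pi e/k)^{k/2}(4\varepsilon)^k$. With $a=e(4c_0)^{2/3}$, we have
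$$\binom nk\Big(4\varepsilon\sqrt{ed/k}\Big)^k\le\Big(\frac{ad}k\Big)^{3k/2}.$$
By a union bound, case (a) has probability at most $(3a)^{3k_0/2}$.

In case (b) we have $d\ge4$ and $d-k-2\ge d/4$. On the region $\|z\|\ge3/4$, the density therefore gains a factor $(7/16)^{d/8}\le e^{-d/10}$. The inequality $(t/k)^k\le e^t$ with $t=d/15$ gives
$$\Big(\frac{ad}k\Big)^{3k/2}\le(15a)^{3k/2}e^{d/10}.$$
So case (b) has probability at most $\sum_{k\ge1}(15a)^{3k/2}$.

If $c_0$ is a sufficiently small absolute constant, the two probabilities sum to less than one. This contradicts the claim. ∎

## 4 Conclusion

We determined how many threshold neurons are needed to approximate a Euclidean ball. For zigzag sets in high dimension, the answer is $d\,\varepsilon^{-3/2}$ up to powers of $\log(1/\varepsilon)$. For the first layer of an unrestricted network, it is $d/\varepsilon$ up to constants, and one weighted hidden layer comes within a factor $\log d$ of this.

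Two questions remain open. First, the proof of Theorem 6 uses that all slabs vote with the same positive weight. We do not know whether arbitrary real weights can remove the factor $\log d$ and achieve $O(d/\varepsilon)$ with one hidden layer. Second, the dimension $d_0(\varepsilon)$ produced by our proof is very large. It would be interesting to decide whether $Z(d,\varepsilon)$ has order $\min\{d^2/\varepsilon,\ d\,\varepsilon^{-3/2}\}$, up to logarithms, for all $d\ge3$.
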